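# On the Best Uniform Global Error Bounds for Regularized Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the inequalities $g\le 0$ in which $g$ is closed, proper and convex, $g(0)\le-\delta<0$, and every solution has norm at most $K$. Their worst global error bound is $K/\delta$. This paper determines how far that bound can be lowered by adding to every $g$ the same convex $\lambda$-Lipschitz function vanishing at the origin. With $\kappa=\lambda K/\delta$, the optimal bound is exactly $W(\kappa)/\lambda$, where $W$ is the Lambert function. Suppose that the bound must also hold when the slopes and constant terms of the data are perturbed by up to $\beta\lambda$ and $\delta/2$, where $0<\beta\le1$ is fixed. Then its optimal order as $\kappa\to\infty$ is $\kappa^{1/m}/\lambda$, where $m=\lceil 1/(2\beta)\rceil$. A power of $\kappa$ remains necessary when the added function is random.

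**Key words:** Convex inequality; Global error bound; Regularization; Lower bound

## 1. Introduction

A global error bound for a convex inequality $g\le0$ is a constant that converts the violation at any point into an upper estimate of the distance to the solution set. Suppose that $g(0)\le-\delta<0$ and that all solutions have norm at most $K$. Then Robinson's argument [8] gives the constant $K/\delta$; see [1] for refinements. Hu [3] regards the epigraph of the conjugate of $g$ as the data of the inequality. By [3, Lemma 2], the constant $12K/\delta$ remains valid when the slopes in these data move by at most $\delta/(4K)$ and the constant terms by at most $\delta/4$. The function $\delta(\|x\|/K-1)$ shows that neither the order $K/\delta$ of the bound nor the order $\delta/K$ of the radius can be improved for $g$ itself.

Stability of error bounds was studied by Luo and Tseng [6] for linear systems and by Deng [2] for convex systems. Later work includes characterizations by subdifferentials [7] and by directional derivatives [10], and estimates of the radius of error bounds [5]. These papers ask which perturbations destroy an error bound. The last three find that, for this purpose, it is largely enough to test linear perturbations.

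We ask how much a perturbation can improve the bound. If the slopes are known only to accuracy $\lambda$, then $g$ may be replaced by $g+\phi$, where $\phi$ is convex and $|\phi(x)|\le\lambda\|x\|$. We seek one $\phi$ that serves all $g$ with the given $K$ and $\delta$. The Slater point is assumed to be known, and it is the origin from which perturbations are measured. We know of no earlier treatment of this minimax problem.

Put $\kappa=\lambda K/\delta$. If $g+\phi$ is not perturbed further, the optimal bound is exactly $W(\kappa)/\lambda$, which is logarithmic in $K/\delta$. Now require the bound to be uniform, in the sense of [3], under further perturbations of the slopes by $\beta\lambda$ and of the constant terms by at most $\delta/2$. For fixed $\beta\in(0,1]$ the logarithm becomes a power of $\kappa$, and the optimal exponent is a step function of $\beta$. It equals $1$ on $[1/2,1]$, $1/2$ on $[1/4,1/2)$, $1/3$ on $[1/6,1/4)$, and so on.

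We also show that linear functions $\phi$ give no improvement in the worst case, even when chosen with knowledge of $g$. A convex $\phi$ chosen with knowledge of $g$ removes the dependence on $\kappa$ when $\beta<1$. A random choice, or a choice from a list of fixed length, cannot remove the power law.

## 2. Notation and preliminaries

The norm on $R^n$ is Euclidean, $d(x,C)$ is the distance from $x$ to $C$, and $s_+=\max\{s,0\}$. For a closed proper convex function $g$ on $R^n$, put
$$S(g)=\{x:g(x)\le0\},\qquad \tau(g)=\sup_{x\notin S(g)}\frac{d(x,S(g))}{g(x)}.$$
The quotient is zero where $g(x)=\infty$. We set $\tau(g)=\infty$ if $S(g)=\emptyset$, and $\tau(g)=0$ if $S(g)=R^n$.

Let $g^*$ be the conjugate of $g$, so that $g(x)=\sup\{a^Tx-b:(a,b)\in\operatorname{epi}(g^*)\}$. Replace each pair $(a,b)$ in this formula by a pair $(\tilde a,\tilde b)$ with $\|\tilde a-a\|\le\epsilon_1$ and $|\tilde b-b|\le\epsilon_2$. Following [3], we write $B(g,\epsilon_1,\epsilon_2)$ for the set of functions obtained in this way. The smallest uniform global error bound is
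$$\bar\tau(g)=\sup\{\tau(h):h\in B(g,\epsilon_1,\epsilon_2)\}.$$
Standard conjugate calculus gives a primal description of this neighborhood.

LEMMA 1. *Let $\omega(x)=\epsilon_1\|x\|+\epsilon_2$. Then $B(g,\epsilon_1,\epsilon_2)$ is the set of closed proper convex functions $h$ with $g-\omega\le h\le g+\omega$.*

*Proof.* Every member of $B(g,\epsilon_1,\epsilon_2)$ clearly has these properties. Conversely, let $h$ have them, and put $C=\{(a,b):\|a\|\le\epsilon_1,\ |b|\le\epsilon_2\}$. By the formula for the conjugate of a sum [9, Theorem 16.4],
$$h^*(a)\ge(g+\omega)^*(a)=\min\{g^*(a'):\|a'-a\|\le\epsilon_1\}-\epsilon_2 .$$
Hence $\operatorname{epi}(h^*)\subset\operatorname{epi}(g^*)+C$. By symmetry, $\operatorname{epi}(g^*)\subset\operatorname{epi}(h^*)+C$.

Take a sequence $v_j$ in $\operatorname{epi}(h^*)$ all of whose tails are dense, and points $u_j\in\operatorname{epi}(g^*)\cap(v_j+C)$. Choose $s_j\in(0,1/j)$ so that the points $u_j+(0,s_j)$ are distinct. Replace $u_j+(0,s_j)$ by $v_j+(0,s_j)$, and replace every other $u\in\operatorname{epi}(g^*)$ by a point of $\operatorname{epi}(h^*)\cap(u+C)$. The new pairs form a dense subset of $\operatorname{epi}(h^*)$, so they define $h$. □

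The next lemma is Robinson's argument [8], with the Slater point allowed to vary.

LEMMA 2. *Let $h$ be closed, proper and convex, let $h(x^0)<0$, and let $t>0$. Suppose that for every zero $x$ of $h$ there is a point $y\ne x$ of the segment $[x^0,x]$ with $-h(y)\ge\|x-y\|/t$. Then $\tau(h)\le t$.*

*Proof.* Let $0<h(z)<\infty$. Then $h$ is continuous on $[x^0,z]$ and has a zero $x$ there. By convexity, $h(z)/\|z-x\|\ge-h(y)/\|x-y\|\ge1/t$. □

Fix $K,\delta,\lambda>0$. Let $G$ be the class of closed proper convex functions $g$ such that $g(0)\le-\delta$ and $\|x\|\le K$ for all $x\in S(g)$. A *regularizer* is a convex function $\phi$ on $R^n$ with $|\phi(x)|\le\lambda\|x\|$. Such a function is $\lambda$-Lipschitz, and $g+\phi\in B(g,\lambda,0)$ by Lemma 1. We study
$$V=\inf_{\phi}\ \sup_{g\in G}\ \bar\tau(g+\phi),$$
where the infimum is over all regularizers. This quantity is nondecreasing in $\epsilon_1$ and $\epsilon_2$. Throughout,
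$$\kappa=\lambda K/\delta,\qquad\beta=\epsilon_1/\lambda,$$
and $W(\kappa)$ is the positive solution of $We^W=\kappa$.

## 3. The main results

The upper bounds on $V$ rest on the following estimate for radial regularizers.

LEMMA 3. *Let $g\in G$, let $\phi(x)=p(\|x\|)$ be a regularizer, and let $h\in B(g+\phi,\epsilon_1,\epsilon_2)$. If $h(x)=0$, $0<s<r=\|x\|$ and $y=(s/r)x$, then*
$$-h(y)\ge\Big(1-\frac sr\Big)\delta-\Big(1+\frac sr\Big)\epsilon_2+s\Big(\frac{p(r)}r-\frac{p(s)}s-2\epsilon_1\Big).\tag{1}$$

*Proof.* Since $h(x)=0$, we have $g(x)\le-p(r)+\epsilon_1r+\epsilon_2$. By convexity, $g(y)\le-(1-s/r)\delta+(s/r)g(x)$. Substitute these into $h(y)\le g(y)+p(s)+\epsilon_1s+\epsilon_2$. □

The lower bounds for $\epsilon_1>0$ use a converse. Its proof introduces one nearly flat constraint, a device used in [6] and in [3, Theorem 1]. Here the remaining constraints are tilted as well, which accounts for the factor $2$ in front of $\epsilon_1$.

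LEMMA 4. *Let $\epsilon_1>0$ and let $\theta$ be a unit vector. Let $h$ be closed, proper and convex, with domain $\{s\theta:0\le s\le K\}$ and $h(0)<0$. Put $\chi(s)=h(s\theta)/s$. If $\bar\tau(h)<t<\infty$ and $\chi(r)=\epsilon_1$ for some $r\in(0,K]$, then there is $s\in(0,r)$ with*
$$\chi(r)-\chi(s)>2\epsilon_1+\frac{r/s-1}{t}.$$

*Proof.* The function $H(s)=h(s\theta)+\epsilon_1s$ is convex and continuous on $[0,K]$, and $H(0)<0<2\epsilon_1r=H(r)$. Thus $\{s:H(s)\le0\}=[0,s_0]$ with $0<s_0<r$. For $r'\in(s_0,r]$ put
$$\mu(r')=\max_{0\le s\le s_0}\frac{-H(s)}{r'-s},\qquad \ell(s)=\mu(r')(s-r').$$
The function $\mu$ is positive and continuous. We have $\ell\le H$ on $[0,s_0]$ by definition, and $\ell\le0\le H$ on $[s_0,r']$. The convex function $H-\ell$ vanishes at a point of $[0,s_0]$ and is positive at $r'$, so it is positive on $[r',K]$. By Lemma 1,
$$\tilde h(x)=\max\{h(x)-\epsilon_1\theta^Tx,\ \ell(\theta^Tx)\}$$
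belongs to $B(h,\epsilon_1,\epsilon_2)$.

Let $r'<r$. Then $S(\tilde h)\subset\{x:\theta^Tx\le r'\}$ and $\tilde h(r\theta)=\mu(r')(r-r')$, so $\bar\tau(h)\ge1/\mu(r')$. Letting $r'\uparrow r$ gives $\mu(r)>1/t$. Hence $-H(s)>(r-s)/t$ for some $s\in[0,s_0]$, and by continuity we may take $s>0$. It remains to note that $-H(s)=s(\chi(r)-\chi(s)-2\epsilon_1)$. □

For a regularizer $\phi$ and a unit vector $\theta$, define
$$\psi(s)=\frac{\phi(s\theta)-\delta}{s},\qquad s>0.\tag{2}$$
This function is locally Lipschitz and strictly increasing. Since $\phi$ is $\lambda$-Lipschitz, $s\psi(s)\ge r\psi(r)-\lambda(r-s)$ for $0<s<r$. Equivalently,
$$\psi(r)-\psi(s)\le(r/s-1)(\lambda-\psi(r)).\tag{3}$$
In the lower bounds of the next two theorems, we choose $\theta$ so that $a^T\theta\ge0$ for some subgradient $a$ of $\phi$ at $0$. Then
$$\psi(s)\ge-\delta/s.\tag{4}$$
For $0<r\le K$, we test $\phi$ on the function $g_r\in G$ given by
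$$g_r(s\theta)=-\delta+(\epsilon_1-\psi(r))s\quad(0\le s\le K),\qquad g_r=\infty\ \text{ elsewhere}.$$
It satisfies
$$(g_r+\phi)(s\theta)=s(\psi(s)-\psi(r)+\epsilon_1),\qquad 0<s\le K.\tag{5}$$

THEOREM 1. *If $\epsilon_1=\epsilon_2=0$, then $V=W(\kappa)/\lambda$. With $t=W(\kappa)/\lambda$, the infimum is attained by $\phi(x)=p(\|x\|)$, where*
$$p(r)=\int_0^r\min\Big\{\lambda,\ \frac1t\Big(\ln\frac{s}{\delta t}\Big)_+\Big\}\,ds.$$

*Proof.* The integrand is nondecreasing with values in $[0,\lambda]$, so $\phi$ is a regularizer. Since $\delta te^{\lambda t}=K$,
$$p(r)=\delta+\frac rt\Big(\ln\frac r{\delta t}-1\Big)\quad\text{for }\delta t\le r\le K.$$
Let $g\in G$, let $x$ be a zero of $h=g+\phi$, and put $r=\|x\|$. Since $\phi\ge0$, we have $r\le K$. If $r\le\delta t$, then $-h(0)\ge r/t$. If $r>\delta t$, then for $\delta t<s<r$ inequality (1) gives
$$-h\big((s/r)x\big)\ge\frac st\ln\frac rs\ge\frac sr\cdot\frac{r-s}t .$$
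Taking $s$ close to $r$, we see that Lemma 2 applies with any constant larger than $t$. Thus $\tau(h)\le t$.

For the lower bound, let $\phi$ be any regularizer, and let $t>0$ now be any number with $\tau(g+\phi)\le t$ for all $g\in G$. We must show that $\lambda te^{\lambda t}\ge\kappa$. This is clear if $\delta t\ge K$, so assume $\delta t<K$.

By (5), $S(g_s+\phi)$ is the segment $[0,s\theta]$. The error bound for $g_s+\phi$ at the point $r\theta$ gives
$$\psi(r)-\psi(s)\ge\frac{r-s}{tr}\qquad(0<s<r\le K).\tag{6}$$
Hence $\psi'(r)\ge1/(tr)$ almost everywhere on $(0,K)$. Integrating from $\delta t$ to $K$ and using (4), we get
$$\psi(K)\ge\frac1t\Big(\ln\frac K{\delta t}-1\Big).$$
On the other hand, (3) and (6) with $r=K$ and $s\uparrow K$ give $\psi(K)\le\lambda-1/t$. Therefore $\lambda t\ge\ln(K/(\delta t))$, which is the required inequality. □

Regularizers that grow like $\|x\|\ln\|x\|$ are used for a different purpose in parameter-free online learning; see [4]. We next show that no regularizer keeps the bound logarithmic on a neighborhood whose radius $\epsilon_1$ is a fixed fraction of $\lambda$.

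THEOREM 2. *Let $0<\beta\le1$, $0\le\epsilon_2\le\delta/2$ and $m=\lceil1/(2\beta)\rceil$. Then*
$$\kappa^{1/m}-1\ \le\ \lambda V\ \le\ \min_{k=0,\dots,m-1}\ \frac{5(k+1)}{(1-2k\beta)^2}\,\kappa^{1/(k+1)}.$$
*In particular, for fixed $\beta$, the quantity $\lambda V$ has exact order $\kappa^{1/m}$ as $\kappa\to\infty$.*

*Proof.* Note that an integer $k$ satisfies $2k\beta<1$ if and only if $k\le m-1$.

*Lower bound.* Let $\phi$ be a regularizer with $\sup_{g\in G}\bar\tau(g+\phi)<t<\infty$. It suffices to show that $\kappa\le(1+\lambda t)^m$, and we may assume $K>\delta t$. By (5) and Lemma 4, for each $r\in(0,K]$ there is $s\in(0,r)$ with
$$\psi(r)-\psi(s)>2\epsilon_1+\frac{r/s-1}t.\tag{7}$$
Comparing (3) and (7) at $r=K$ gives
$$\psi(K)<\lambda-1/t.\tag{8}$$

Put $r_0=K$. As long as $r_i>\delta t$, let $r_{i+1}$ be a value of $s$ supplied by (7) for $r=r_i$. Each step lowers $\psi$ by more than $2\epsilon_1$, while $\psi>-1/t$ on $(\delta t,K]$ by (4). So the process stops at an index $k\ge1$ with $r_k\le\delta t<r_{k-1}$. For the last step, (4) and (7) give
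$$\psi(r_{k-1})>2\epsilon_1-\frac1t+\frac{r_{k-1}/t-\delta}{r_k}\ge2\epsilon_1-\frac1t+\frac{r_{k-1}/(\delta t)-1}{t}.\tag{9}$$

Let $q_i=r_{i-1}/r_i$ for $1\le i<k$, and let $q_k=r_{k-1}/(\delta t)$. All $q_i$ exceed $1$, and their product is $K/(\delta t)$. Adding (9) to the first $k-1$ instances of (7) and using (8), we obtain
$$\lambda>2k\epsilon_1+\frac1t\sum_{i=1}^k(q_i-1).$$
It follows that $2k\beta<1$, so $k\le m-1$, and that $q_i<1+\lambda t$ for every $i$. Hence
$$\kappa=\lambda t\,q_1\cdots q_k\le(1+\lambda t)^m.$$

*Upper bound.* Let $g\in G$. If $K<s<r=\|x\|$, then
$$0<g((s/r)x)\le-(1-s/r)\delta+(s/r)g(x).$$
Letting $s\downarrow K$ gives $g(x)\ge\delta(r/K-1)$. Thus $g(x)>\delta$ when $\|x\|>2K$. Consequently, if
$$\phi(x)\ge\epsilon_1\|x\|\quad\text{for }\|x\|>2K,\tag{10}$$
then all zeros of any $h\in B(g+\phi,\epsilon_1,\epsilon_2)$ have norm at most $2K$. Also, $h(0)\le-\delta/2$.

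The regularizer $\lambda\|x\|$ satisfies (10). Lemma 2 with $y=0$ therefore gives $V\le4K/\delta$, which settles the case $k=0$.

Let $1\le k\le m-1$ and $\sigma=1-2k\beta\in(0,1)$. Define $t>0$ and $q$ by
$$t^{k+1}=\frac{4K}\delta\Big(\frac{9k}{2\lambda\sigma^2}\Big)^k,\qquad q=\frac{2\lambda\sigma^2t}{9k}.$$
Then $(\delta t/2)q^k=2K$ and $\lambda t\le5(k+1)\sigma^{-2}\kappa^{1/(k+1)}$. We show that $V\le t$. If $q<1$, then $t>4K/\delta\ge V$. So assume $q\ge1$, and put
$$\rho_j=\frac{\delta t}2q^{j-1}\quad(1\le j\le k+1),\qquad p(r)=\frac\lambda k\sum_{j=1}^k\Big(r-\frac{\sigma\rho_j}3\Big)_+ .$$
Then $\rho_{k+1}=2K$, and $\phi(x)=p(\|x\|)$ is a regularizer. For $r>2K$ we have $p(r)\ge\lambda(r-2K/3)\ge2\lambda r/3$. Since $\beta<1/2$, condition (10) holds.

Let $h\in B(g+\phi,\epsilon_1,\epsilon_2)$, let $h(x)=0$, and put $r=\|x\|\le2K$. If $r\le\rho_1$, then $-h(0)\ge\delta/2\ge r/t$. Otherwise $\rho_j\le r\le\rho_{j+1}$ for some $j\le k$, and we apply (1) with $s=\sigma\rho_j/3$.

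Since $s\le r/3$ and $\epsilon_2\le\delta/2$, the first two terms on the right of (1) have a nonnegative sum. Each summand of $p(r)/r$ is nondecreasing in $r$, and the $j$th summand vanishes at $s$. Therefore
$$\frac{p(r)}r-\frac{p(s)}s-2\epsilon_1\ge\frac\lambda k\Big(1-\frac\sigma3\Big)-\frac\lambda k(1-\sigma)=\frac{2\lambda\sigma}{3k}.$$
For $y=(s/r)x$ this yields
$$-h(y)\ge\frac{2\lambda\sigma^2\rho_j}{9k}=\frac{\rho_{j+1}}t\ge\frac{\|x-y\|}t.$$
By Lemma 2, $\tau(h)\le t$. □

The logarithmic order does survive when $\beta$ is of order $1/\ln\kappa$. If $\kappa\ge e$, $0<\beta\le1/(4\ln\kappa)$ and $\epsilon_2\le\delta/2$, then Theorem 1 and Theorem 2 with $k=\lfloor\ln\kappa\rfloor$ give
$$W(\kappa)\le\lambda V\le20e(1+\ln\kappa).$$
Thus regularization changes the radius $\delta/(4K)$ and the bound $12K/\delta$ obtained from [3] into a radius $\lambda/(4\ln\kappa)$ and a bound of order $(\ln\kappa)/\lambda$.

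The regularizers constructed above are nonnegative, so $S(g+\lambda\|\cdot\|)\subset S(g+\phi)\subset S(g)$. They create no new solutions, and they keep every point that is feasible for all of $B(g,\lambda,0)$.

The upper bounds also apply to the ill-conditioned case of [3, Theorem 1], provided $g(0)\le-\delta$. In that case $S(g)$ is unbounded and the recession function of $g$ is nonnegative. For any $\eta>0$, the recession function of $g+\eta\|\cdot\|$ is positive away from the origin. Hence $g+\eta\|\cdot\|$ belongs to $G$ for some finite $K$, and the total size of the regularization is $\lambda+\eta$.

We now allow the added function to depend on $g$. Linear and convex perturbations then behave very differently.

THEOREM 3. *(a) There is a real-valued $g\in G$ such that, for every $c\in R^n$, the function $h(x)=g(x)+c^Tx$ has $\tau(h)\ge K/\delta$.*

*(b) Let $0\le\beta<1$ and $0\le\epsilon_2\le\delta/2$. For every $g\in G$ there is a regularizer $\phi$ with $\lambda\bar\tau(g+\phi)\le3/(1-\beta)^2$.*

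*Proof.* (a) Let $g(x)=w(\|x\|)$, where
$$w(r)=\begin{cases}\delta(r/K-1),&0\le r\le K;\\ (\delta r/K)\ln(r/K),&r\ge K.\end{cases}$$
The function $w$ is increasing, convex and differentiable, and $g\in G$. Write $c=-\|c\|\theta$ with $\|\theta\|=1$, and put $r=K\exp(K\|c\|/\delta)$. Then $h(r\theta)=0$ and $\nabla h(r\theta)=(\delta/K)\theta$. Hence $S(h)\subset\{x:\theta^Tx\le r\}$, and
$$\tau(h)\ge\lim_{s\downarrow r}\frac{s-r}{h(s\theta)}=\frac K\delta.$$

(b) Since $S(g)$ is nonempty and compact, $g$ has a minimizer $x^0$. Put $D=-g(x^0)\ge2\epsilon_2$ and $\phi(x)=\lambda(\|x-x^0\|-\|x^0\|)$. Every $h\in B(g+\phi,\epsilon_1,\epsilon_2)$ satisfies
$$-h(x^0)\ge D/2+(1-\beta)\lambda\|x^0\|.$$
If $h(x)=0$, then $-D+\phi(x)-\epsilon_1\|x\|-\epsilon_2\le0$, and so
$$(1-\beta)\lambda\|x-x^0\|\le\frac{3D}2+2\lambda\|x^0\|\le\frac{-3h(x^0)}{1-\beta}.$$
Apply Lemma 2 with $y=x^0$. □

By part (b), for $\beta<1$ the power of $\kappa$ in Theorem 2 comes entirely from choosing $\phi$ before $g$ is known. Our last result shows that some power of $\kappa$ remains if $\phi$ is random, or if it is chosen from a fixed finite list after $g$ is revealed. We do not claim that these exponents are optimal.

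THEOREM 4. *Let $0<\beta\le1$ and $\epsilon_2\ge0$.*

*(a) Let $\phi$ be a random regularizer whose distribution does not depend on $g$, and assume that $\bar\tau(g+\phi)$ is measurable for each $g\in G$. Then there is $g\in G$ such that, with probability at least $1/2$,*
$$\lambda\bar\tau(g+\phi)\ge(\kappa^{\beta/18}-3)/4.$$

*(b) For any regularizers $\phi_1,\dots,\phi_M$, there is $g\in G$ such that*
$$\lambda\bar\tau(g+\phi_i)\ge(\kappa^{\beta/(12M)}-3)/4\quad\text{for all }i.$$

*Proof.* Let $t>0$ and $q=4\lambda t+3$, and let $N$ be a positive integer with
$$\kappa\ge q^{2N+1+3/\beta}.\tag{11}$$
We construct $f_1,\dots,f_N\in G$ such that each regularizer $\phi$ satisfies $\bar\tau(f_j+\phi)<t$ for fewer than $3/\beta$ indices $j$.

Fix a unit vector $\theta$. Put $\rho=q\delta/\lambda$ and $\nu(s)=\epsilon_1(\log_q(s/\rho))_+$, with $\nu(0)=0$. The function $s\nu(s)$ is convex and continuous. Hence
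$$f_j(s\theta)=-\delta+s\nu(s)-(\lambda+(2j-1)\epsilon_1)s\quad(0\le s\le K),\qquad f_j=\infty\ \text{ elsewhere},$$
defines a member of $G$.

Given $\phi$, define $\psi$ by (2) and put $X=\psi+\nu$. This function is continuous and strictly increasing. On $[\rho,K]$ we have $-2\lambda<\psi<\lambda$. Thus $X(\rho)<\lambda$, while (11) gives $X(K)>\lambda+2N\epsilon_1$. So there are points $\rho<r_0<\dots<r_N<K$ with $X(r_j)=\lambda+2j\epsilon_1$.

Suppose that $\bar\tau(f_j+\phi)<t$, and write $r=r_j$. Since $(f_j+\phi)(s\theta)/s=X(s)-X(r)+\epsilon_1$, Lemma 4 gives $s\in(0,r)$ with
$$X(r)-X(s)>2\epsilon_1+\frac{r/s-1}t.\tag{12}$$
We claim that $s>r/q$. Note that $\delta\le\lambda r/q$, and that $s\ln(r/s)$ increases in $s$ on $(0,r/q]$ because $q>e$. If $s\le r/q$, it follows that
$$s(X(r)-X(s))\le\delta+2\lambda s+\epsilon_1s\log_q(r/s)\le\frac{4\lambda r}q\le\frac{r-s}t,$$
which contradicts (12).

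Inequality (12) also gives $X(s)<X(r_{j-1})$. Therefore $r_{j-1}>s>r_j/q$. Hence $\nu(r_j)-\nu(r_{j-1})<\epsilon_1$, and so $\psi(r_j)-\psi(r_{j-1})>\epsilon_1$. The total increase of $\psi$ on $[\rho,K]$ is less than $3\lambda$, so this happens for fewer than $3/\beta$ indices, as required.

For (a), take $N=\lceil6/\beta\rceil$ and $t=(\kappa^{\beta/18}-3)/(4\lambda)$. We may assume $t>0$. Then (11) holds, because $2N+1+3/\beta\le18/\beta$. The probabilities of the $N$ events $\bar\tau(f_j+\phi)<t$ sum to at most $3/\beta\le N/2$, so one of them is at most $1/2$.

For (b), take $N=\lceil3M/\beta\rceil$ and $t=(\kappa^{\beta/(12M)}-3)/(4\lambda)$, again assumed positive. Then (11) holds, because $2N+1+3/\beta\le12M/\beta$. Fewer than $N$ pairs $(i,j)$ satisfy $\bar\tau(f_j+\phi_i)<t$, so some $j$ occurs in none of them. □
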